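# Rank Changes In Complementarity Problems With Two Multiplicative Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

When $A$ is positive definite, the semidefinite linear complementarity problem with transformation $AXA^t$ and data $Q$ has a unique solution, whose rank is the number of negative eigenvalues of $Q$. Along a line $Q+sD$ with $D$ positive definite, the rank therefore changes at most $n$ times. In this article we determine how badly this can fail when a second term is present. We consider strongly monotone transformations $AXA\pm BXB$, with $A,B$ symmetric and $A$ positive definite. For every such transformation, some line has at least $2^{\kappa/4-1}$ rank changes, where $\kappa=\min_c\operatorname{rank}(B-cA)$. The size of the second term plays no role in this bound. For suitable diagonal $A$ and $B$, the rank rises and falls by $\Omega(n)$ as many as $2^{\Omega(n^2/\log n)}$ times while the inertia of the data stays fixed. This also happens for suitable Lyapunov and Stein transformations. The exponent is optimal up to the logarithm.

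*Key words:* Semidefinite complementarity problems, multiplicative transformations, inertia, parametric problems.

## 1. Introduction

A linear transformation on the real symmetric matrices of order $n$ is called multiplicative if it has the form $L_A(X)=AXA^t$. Bhimashankaram, Parthasarathy, Murthy and Murthy [2] proved that the semidefinite linear complementarity problem (SDLCP) with this transformation is uniquely solvable for all data $Q$ exactly when $A$ is positive or negative definite. They also proved that the rank of the solution can then be read from the inertia of $Q$. Other complementarity properties of $L_A$ are studied in [1, 11, 12].

The rank theorem has a strong parametric consequence. Move the data along $Q+sD$, where the positive definite matrix $D$ plays the part of the covering vector in Lemke's method. The rank of the solution is then monotone in $s$, so it changes at most $n$ times. We ask whether some version of this conclusion, such as a polynomial bound, holds for $AXA\pm BXB$. This class contains the Lyapunov and Stein transformations [4, 5] of symmetric matrices. For diagonal $A$ and $B$, the problem is that of finding a nearest positive semidefinite matrix in an entrywise weighted norm (see [7]) whose squared weights form a matrix of rank at most two.

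For the ordinary linear complementarity problem, Murty [10] and Fathi [3] constructed exponentially long complementary paths, the latter with symmetric positive definite matrices. Their coefficient matrices are specially chosen, and a problem of order $n$ has only $2^n$ complementary bases. For parametric semidefinite programs, the points where the rank changes were studied by Mohammad-Nezhad and Terlaky [9]. Hauenstein, Mohammad-Nezhad, Tang and Terlaky [6] showed that there are finitely many. We know of no published lower bound for transformations with two terms.

We prove two such bounds, for strongly monotone transformations with $A,B$ symmetric and $A$ positive definite.

* Theorem 7 applies to *every* such transformation. The number of rank changes can be exponential in $\min_c\operatorname{rank}(B-cA)$. Thus an arbitrarily small second term can raise the count from $n$ to $2^{\Omega(n)}$.
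* Theorem 13 concerns the worst case. For a suitable diagonal $F$, the transformation $X\pm FXF$, which has only $n$ parameters, admits $2^{\Omega(n^2/\log n)}$ rank changes. No transformation with unique solutions for all data admits more than $2^{O(n^2)}$.

Several ideas are borrowed. Iterating a folding map is a standard way to create oscillation (see, for example, [16]). Arithmetic circuits were encoded in semidefinite programs by Tarasov and Vyalyi [15]. The extraction of quadratically many scalar products from one matrix product by scaling is due to Strassen [14]. We move entries between positions with the perfect shuffle of Stone [13]. The main task in Theorem 13 is to connect almost quadratically many products in sequence using only a bounded number of terms of the form $PXP'$.

Section 2 contains the preliminaries and the upper bounds. Section 3 treats an arbitrary second term, and Section 4 treats the worst case.

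## 2. Notation and Preliminaries

Let $\mathcal S^n$ be the space of real symmetric matrices of order $n$, with $\langle X,Y\rangle=tr(XY)$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. For $Z\in\mathcal S^n$, let $Z=Z_+-Z_-$ be its decomposition into positive and negative parts, and let $i_+(Z)$ be its number of positive eigenvalues.

For a linear map $L$ on $\mathcal S^n$ and $Q\in\mathcal S^n$, a solution of $SDLCP(Q,L)$ is an $X\in\mathcal S^n$ with
$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad XY=0 .$$
The map $L$ has the GUS property if there is exactly one solution for each $Q$. It is strongly monotone if $\langle X,L(X)\rangle>0$ for $X\ne0$. A solution is *nondegenerate* if $X-Y$ is nonsingular. We use the following standard facts.

**Fact 1.** If $L$ is self-adjoint and strongly monotone, the only solution is the minimizer of $\frac12\langle X,L(X)\rangle+\langle Q,X\rangle$ over $X\succeq0$. It depends continuously on $Q$.

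**Fact 2.** Every solution satisfies $\operatorname{rank}X=i_+(X-Y)$. Hence, in the setting of Fact 1, the rank of a nondegenerate solution is unchanged by small changes in $Q$.

**Fact 3.** Let $P$ be nonsingular and put $L'(X)=PL(P^tXP)P^t$. Then $X$ solves $SDLCP(PQP^t,L')$ if and only if $P^tXP$ solves $SDLCP(Q,L)$. We call $L$ and $L'$ *congruent*.

**Fact 4.** Let $V$ have full column rank and let $\Pi$ be the orthogonal projector onto $\ker V^t$. Suppose that $Z_\lambda\to Z$ as $\lambda\to\infty$ and that $V^tZV$ is nonsingular. For large $\lambda$, the matrix $Z_\lambda-\lambda\Pi$ is nonsingular and $i_+(Z_\lambda-\lambda\Pi)=i_+(V^tZV)$. Consequently, if $V^tZV\succ0$, then $Z+\lambda\Pi\succ0$ for large $\lambda$.

Fact 4 follows by taking the Schur complement of the block that contains $\lambda$.

**Definition 1.** Let $L$ have the GUS property. We denote by $\chi(L)$ the supremum of the integers $m$ for which there are $Q$, $D\succ0$ and $s_0<\dots<s_m$ such that the solutions $X_j$ of $SDLCP(Q+s_jD,L)$ satisfy
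$$\operatorname{rank}X_{j-1}\ne\operatorname{rank}X_j\qquad(1\le j\le m).$$

Congruent transformations have the same $\chi$. In the setting of Fact 1, an example with $D\succeq0$ and nondegenerate $X_j$ suffices for a lower bound, since Fact 2 allows us to add a small multiple of $I$ to $D$.

**Definition 2.** A *two-term transformation* is a strongly monotone map
$$L(X)=AXA+\sigma BXB,\qquad A,B\in\mathcal S^n,\quad A\succ0,\quad\sigma=\pm1 .$$
Its *defect* is $\kappa=\min_{c\in\mathbf R}\operatorname{rank}(B-cA)$.

Taking $P=A^{-1/2}$ shows that $L$ is congruent to
$$M_F(X)=X+\sigma FXF,\qquad F=A^{-1/2}BA^{-1/2}.$$
The defect is $n$ minus the largest multiplicity of an eigenvalue of $F$. If $f_1,\dots,f_n$ are these eigenvalues, strong monotonicity means that $1+\sigma f_if_j>0$ for all $i,j$. This holds if $\|F\|_2<1$, and also if $\sigma=1$ and $B\succeq0$. The solution of $SDLCP(Q,M_F)$ satisfies
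$$X-Y=-Q-\sigma FXF. \tag{1}$$
For $C\succ0$ in $\mathcal S^n$, the Lyapunov transformation is a two-term transformation, because
$$CX+XC=\tfrac12(I+C)X(I+C)-\tfrac12(I-C)X(I-C). \tag{2}$$

Our point of comparison is the following result.

**Theorem 3** ([2, Theorems 17 and 18]). If $A$ is positive definite, not necessarily symmetric, then $L_A$ has the GUS property and the solution of $SDLCP(Q,L_A)$ has rank $i_+(-Q)$.

In particular, $\chi(L_A)\le n$. For other transformations, a routine count of connected components gives a much larger bound.

**Proposition 4.** If $L$ has the GUS property on $\mathcal S^n$, then $\chi(L)\le2n\,9^{n^2}$.

**Proof.** Fix $Q$ and $D$. For $0\le r<n$, let $I_r$ be the set of $s$ at which the solution has rank at most $r$. It is the projection of the set of $(s,U,V)\in\mathbf R\times\mathbf R^{n\times r}\times\mathbf R^{n\times n}$ with
$$VV^t=L(UU^t)+Q+sD,\qquad U^tV=0 .$$
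By Milnor's theorem [8], a subset of $\mathbf R^k$ defined by equations of degree at most two has at most $2\cdot3^{k-1}$ components. Here $k\le2n^2$, so $I_r$ is a union of at most $9^{n^2}$ intervals. Every rank change enters or leaves some $I_r$. □

## 3. SDLCP And An Arbitrary Second Term

In this section we bound $\chi(L)$ from below in terms of the defect alone. We first choose a convenient normal form.

**Lemma 5.** A two-term transformation of defect $\kappa\ge1$ is congruent to some $M_F$, with the same $\sigma$, in which $F$ has at least $\kappa/2$ positive and at least $\kappa/2$ negative eigenvalues.

**Proof.** We may start from $M_F$ with $F$ diagonal. Let $\mu$ be a median eigenvalue. At least $\kappa$ eigenvalues differ from $\mu$, so at least $\kappa/2$ lie strictly on one side of it. Choose $c$ on that side and sufficiently close to $\mu$. Then at least $\kappa/2$ eigenvalues lie on each side of $c$.

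Since $c$ is in the convex hull of the $f_i$, the inequalities $1+\sigma f_if_j>0$ give $I+\sigma cF\succ0$ and $1+\sigma c^2>0$. Expanding shows that
$$(1+\sigma c^2)M_F(X)=(I+\sigma cF)X(I+\sigma cF)+\sigma(F-cI)X(F-cI).$$
Thus $M_F$ is congruent to $M_{F'}$, where $F'=(F-cI)(I+\sigma cF)^{-1}$. □

The next lemma produces oscillation with an arbitrarily weak second term.

**Lemma 6.** Let $m\ge1$, $\sigma=\pm1$ and $0<\delta<1$. There are $F,Q\in\mathcal S^{2m+1}$ with $\|F\|_2<\delta$, and numbers $s_0<\dots<s_{2^m}$, such that the solutions of $SDLCP(Q+s_je_1e_1^t,M_F)$ are nondegenerate and their ranks alternate between $m$ and $m+1$.

**Proof.** Put
$$\Delta(x)=\begin{bmatrix}x&1\\1&0\end{bmatrix},\qquad \phi(x)=\sigma\Big(\frac{27}2-\frac{30}{\sqrt{x^2+4}}\Big).$$
The eigenvalues $\lambda_\pm$ of $\Delta(x)$ have product $-1$, and $\Delta_+=\lambda_+(\Delta-\lambda_-I)/(\lambda_+-\lambda_-)$. Hence the $(2,2)$ entry of $\Delta(x)_+$ is $(x^2+4)^{-1/2}$.

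The function $\phi$ maps each half of $[-\frac32,\frac32]$ monotonically onto the whole interval. Set $x_0=-s$ and $x_{k+1}=\phi(x_k)$. There are then $s_0<\dots<s_{2^m}$ at which $x_m$ takes the values $\pm\frac32$ alternately.

Partition the indices into blocks $0,\dots,m-1$ of order two and a block $m$ of order one. For each $k<m$, let $N$ have the entry $\sqrt{30}$ in the first row of block $k+1$ and the second column of block $k$. Its other entries are zero. Put
$$C(s)=\Delta(-s)\oplus\Delta(\tfrac{27}2\sigma)\oplus\dots\oplus\Delta(\tfrac{27}2\sigma)\oplus[\tfrac{27}2\sigma],$$
$$Z^*=\Delta(x_0)\oplus\dots\oplus\Delta(x_{m-1})\oplus[x_m].$$
The recursion for the $x_k$ says that
$$Z^*+\sigma NZ^*_+N^t=C(s). \tag{3}$$
At each $s_j$ the matrix $Z^*$ is nonsingular, and $i_+(Z^*)$ alternates between $m$ and $m+1$.

We now replace $N$ by a small symmetric matrix. For $\eta>0$, let $\Lambda$ be the diagonal matrix that equals $\eta^kI$ on block $k$. For a strictly block lower triangular matrix $K$, define
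$$E=\exp(K-\Lambda^{-2}K^t\Lambda^2),\qquad N_\eta=N+\eta^2N^t .$$
The entries of $\Lambda^{-2}K^t\Lambda^2$ carry positive powers of $\eta$, so $E$ is smooth at $\eta=0$ as well. Fix $s=s_j$ and consider the equation
$$EZE^t+\sigma N_\eta EZ_+E^tN_\eta^t=C(s) \tag{4}$$
for $K$ and a symmetric block diagonal $Z$. The number of unknowns is $\dim\mathcal S^{2m+1}$. By (3), $(K,Z)=(0,Z^*)$ is a solution at $\eta=0$. The equation is smooth near this point because $Z^*$ is nonsingular.

A vector $(\dot K,\dot Z)$ in the kernel of the Jacobian there satisfies
$$\dot Z+\dot KZ^*+Z^*\dot K^t+\sigma N(\dot P+\dot KZ^*_++Z^*_+\dot K^t)N^t=0,$$
where $\dot P$ is the derivative of $Z_+$ in the direction $\dot Z$. The matrix $\dot P$ is block diagonal, and its $k$-th block depends linearly on $\dot Z_k$. The diagonal blocks of the equation therefore give $\dot Z_0=0$, $\dot Z_1=0$, and so on. The blocks below the diagonal give $\dot K_{i0}Z^*_0=0$, and for $i>k\ge1$ they express $\dot K_{ik}Z^*_k$ linearly in $\dot K_{i-1,k-1}$. So $\dot K=0$.

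By the implicit function theorem, (4) has a solution for all small $\eta$, with $Z\to Z^*$ as $\eta\to0$. One small $\eta$ serves all the $s_j$.

The matrix $O=\Lambda E\Lambda^{-1}=\exp(\Lambda K\Lambda^{-1}-\Lambda^{-1}K^t\Lambda)$ is orthogonal. Put
$$F=\eta(N+N^t),\qquad X=O\Lambda Z_+\Lambda O^t,\qquad Y=O\Lambda Z_-\Lambda O^t .$$
Then $X,Y\succeq0$, and $XY=0$ because $\Lambda$ commutes with $Z$. Also $F\Lambda=\Lambda N_\eta$. Multiplying (4) by $\Lambda$ on both sides gives
$$Y=M_F(X)-\Lambda C(s)\Lambda=M_F(X)-\Lambda C(0)\Lambda+se_1e_1^t .$$
Take $Q=-\Lambda C(0)\Lambda$. For small $\eta$ we have $\|F\|_2<\delta$, and $X-Y$ has the inertia of $Z^*$. □

We now place this example on a face of the cone.

**Theorem 7.** Every two-term transformation $L$ of defect $\kappa$ satisfies
$$\chi(L)\ge2^{\kappa/4-1}.$$

**Proof.** The solution for the data $-L(I)+sI$ is $I$ at $s=0$ and is $0$ for large $s$. Hence $\chi(L)\ge1$, and we may assume that $\kappa\ge5$. Put $k=\lceil\kappa/2\rceil$ and $m=\lfloor(k-1)/2\rfloor$. Then $m\ge1$, $2m+1\le k$ and $m\ge\kappa/4-1$.

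By Lemma 5 we may take $L=M_F$, where, for some $0<\delta<1$, the matrix $F$ has $k$ eigenvalues above $\delta$ and $k$ below $-\delta$. Let $F_0,Q_0,s_j$ be given by Lemma 6, with solutions $X_j$ and slacks $Y_j$.

Pair orthonormal eigenvectors of $F$ of opposite signs to obtain $2m+1$ mutually orthogonal invariant planes. In the $l$-th plane choose a unit vector $v_l$ such that $v_l^tFv_l$ is the $l$-th eigenvalue of $F_0$. The compression of $F$ to the span of the $v_l$ is orthogonally similar to $F_0$. After an orthogonal change of basis, $F_0$ is therefore the leading principal submatrix of $F$.

Let $X_{j,\lambda}$ be the solution for the data $(Q_0+s_je_1e_1^t)\oplus\lambda I$. In the minimization problem of Fact 1, $\lambda$ multiplies the trace of the trailing block. Comparison with $X_j\oplus0$ shows that $X_{j,\lambda}$ is bounded as $\lambda\to\infty$. It also shows that every limit point has zero trailing block and minimizes the objective on that face. Hence $X_{j,\lambda}\to X_j\oplus0$.

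By (1), $X_{j,\lambda}-Y_{j,\lambda}$ is the sum of $-(0\oplus\lambda I)$ and a convergent matrix whose leading block tends to $X_j-Y_j$. Facts 2 and 4 show that, for large $\lambda$, each $X_{j,\lambda}$ is nondegenerate and has the rank of $X_j$. Thus $\chi(L)\ge2^m$. □

**Corollary 8.**

(i) Let $P$ be an orthogonal projector of rank $\lfloor n/2\rfloor$, and let $L(X)=X+\varepsilon PXP$ with $\varepsilon>-1$. Then $\chi(L)\le n$ if $\varepsilon=0$, and $\chi(L)\ge2^{\lfloor n/2\rfloor/4-1}$ otherwise.

(ii) If $C$ is any symmetric positive definite matrix with distinct eigenvalues and $L(X)=CX+XC$, then $\chi(L)\ge2^{(n-5)/4}$.

**Proof.** The case $\varepsilon=0$ is Theorem 3. Otherwise the defect in (i) is $\lfloor n/2\rfloor$. By (2), the defect in (ii) is $n-1$. □

## 4. SDLCP And The Worst Second Term

Lemma 6 spends two rows of the matrix on each doubling. In this section we spend only $O(\log n)$ entries on each doubling. We construct a quadratic matrix equation with an oscillating solution, turn it into a convex program with a bounded number of terms, and then reduce the number of terms to two.

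Let $p=2^h$ with $h\ge1$, and put $q=2p-1$ and $J=2^{p^2-1}$. In the next two lemmas, rows and columns are numbered from zero. Give position $(i,k)$ of a $p\times p$ matrix the number $pi+(p-1-k)$, and write $w_m$ for the entry of $W$ in position number $m$. Let $E_p$ have a one in position number $0$ and zeros elsewhere. With $N_p$ the lower shift matrix, put
$$\tau_p(T)=TN_p+N_pTe_0e_{p-1}^t .$$
This map moves the entry in position number $m$ to position number $m+1$ and discards the last entry.

Define the $p\times q$ matrix $\Sigma(W)$ by placing $W_{ik}$ in position $(i,i+k)$ and zeros elsewhere. For $\rho>0$, let $C_\rho$ be the $p\times p$ matrix whose entry number $m$ is $-2\rho^{2^m}$ for $m\ge1$ and is zero for $m=0$.

**Lemma 9.** Let $y_j=2\rho\cos(j\pi/J)$ for $0\le j\le J$. For fixed $p$ and all small $\rho>0$, the equation
$$W=\tau_p\big(\Sigma(W)\Sigma(W^t)^t\big)+C_\rho+y_jE_p \tag{5}$$
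has a solution $W_j$ whose last entry $w_{p^2-1}$ has sign $(-1)^j$. Moreover, $W_j=O(\rho)$ as $\rho\to0$.

**Proof.** The $(i,k)$ entry of $\Sigma(W)\Sigma(W^t)^t$ is $\sum_dW_{i,k+d}W_{i+d,k}$, where entries outside $W$ count as zero. Let $m$ be the number of $(i,k)$. The term with $d=0$ is $w_m^2$. In every other term one factor has number greater than $m$: the first factor if $d<0$, and the second if $d>0$.

Substitute $w_m=\rho^{2^m}x_m$. Then (5) becomes $x_0=2\cos(j\pi/J)$ and
$$x_{m+1}=x_m^2-2+\sum\rho^{\,2^a+2^b-2^{m+1}}x_ax_b\qquad(0\le m\le p^2-2),$$
where each sum runs over certain pairs with $\max(a,b)>m$. All the exponents are positive integers.

At $\rho=0$ this polynomial system has the solution $x_m=2\cos(2^mj\pi/J)$, and its Jacobian is unit triangular. Since $x_{p^2-1}=2(-1)^j$, the implicit function theorem gives the claim. □

We shall use sets of the form
$$\mathcal F=\Big\{U\in\mathcal S^\ell:\ C+\sum_{a=1}^k\epsilon_aP_a^tUP_a\succeq0\Big\},\qquad\epsilon_a=\pm1, \tag{6}$$
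where the $P_a$ may be rectangular. We always require that $\mathcal F\neq\emptyset$, that both signs occur, and that $\sum_aP_a^tP_a\succ0$. Given $T_0,T_1\in\mathcal S^\ell$, put
$$U(s)=\operatorname*{argmin}_{U\in\mathcal F}\ \tfrac12\|U\|^2+\langle T_0+sT_1,U\rangle . \tag{7}$$
The important feature of the next lemma is that $k$ does not grow with $p$.

**Lemma 10.** Let $g=\lceil\sqrt{h+1}\,\rceil$ and $r=gp$. There is a program (7) with $k=O(1)$, $\ell=O(r)$ and $T_1\succeq0$, together with an index set $\alpha$ of size $r$ and numbers $s_1<\dots<s_{J-1}$, such that

(i) the rows of $T_1$ indexed by $\alpha$ vanish;

(ii) $(-1)^jU(s_j)_{\alpha\alpha}\succ0$ for every $j$.

The implied constants are absolute.

**Proof.** *The constraints.* We first factor $\Sigma$ into identical steps. For an $h$-digit binary number $i$, let $b(i)$ be its leading digit, and let $i'$ be obtained by rotating its digits one place to the left. Let $\Gamma$ act on $p\times q$ matrices by moving the entry at $(i,l)$ to $(i',\,2l+b(i)\bmod q)$. Separating the rows according to $b(i)$ writes $\Gamma(H)$ as a sum of two terms $PHP'$.

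By Horner's rule, $\Gamma^h$ moves $(i,l)$ to $(i,\,2^hl+i\bmod q)$. Since $q$ is odd, there is a $p\times q$ matrix $P_*$ such that right multiplication by $P_*$ moves column $l$ to column $2^{-h}l\bmod q$. Then
$$\Sigma(W)=\Gamma^h(WP_*).$$

Introduce variables $y\in\mathbf R$, $S\in\mathcal S^{2p}$, $R\in\mathcal S^r$, $W\in\mathbf R^{p\times p}$ and $H_1,H_2\in\mathbf R^{gp\times gq}$. Regard $H_1,H_2$ as $g\times g$ arrays of $p\times q$ blocks, numbered by the same rule as the positions above. Let $S_{12}$ be the upper right $p\times p$ block of $S$. Let $G$ be block number $h$ of $H_1$ stacked on block number $h$ of $H_2$. Impose
$$\begin{aligned}
W&=\tau_p(S_{12})+C_\rho+yE_p,\\
H_1&=(\tau_g\otimes\Gamma)(H_1)+E_g\otimes(WP_*),\\
H_2&=(\tau_g\otimes\Gamma)(H_2)+E_g\otimes(W^tP_*),\\
R&=N_rRN_r^t+w_{p^2-1}e_0e_0^t,
\end{aligned}\qquad\quad
\begin{bmatrix}S&G\\G^t&I\end{bmatrix}\succeq0. \tag{8}$$
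Here $\tau_g\otimes\Gamma$ applies $\Gamma$ to each block and moves it to the next position. It is a sum of four terms $PHP'$.

The equations force block number $l$ of $H_1$ to be $\Gamma^l(WP_*)$, and similarly for $H_2$. Thus $(y,S)$ determines all the variables, and
$$G=\begin{bmatrix}\Sigma(W)\\\Sigma(W^t)\end{bmatrix},\qquad R=w_{p^2-1}I,\qquad S\succeq GG^t .$$

Collect the variables in one symmetric matrix $U$. Its diagonal blocks are $y$, $S$, $R$ and $\left[\begin{smallmatrix}0&H\\H^t&0\end{smallmatrix}\right]$ for $H=W,H_1,H_2$. The order satisfies $r\le\ell=O(r)$. The zero blocks are enforced by a bounded number of equations $PUP'=0$.

Each constraint now has size $O(r)$ and consists of a constant and a bounded number of terms $PUP'$. An equation $\Xi=0$ is equivalent to $\left[\begin{smallmatrix}0&\Xi\\\Xi^t&0\end{smallmatrix}\right]\succeq0$. Take the direct sum of all the resulting inequalities and use
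$$2(P^tUP'+P'^tUP)=(P+P')^tU(P+P')-(P-P')^tU(P-P').$$
This gives the form (6) with bounded $k$. The inequality has order $O(\ell)$, so adding a bounded number of cancelling pairs $P^tUP-P^tUP$ ensures that both signs occur and that $\sum P_a^tP_a\succ0$.

*The minimizers.* Let $G_j$ be formed from the matrix $W_j$ of Lemma 9, and put $S_j=G_jG_j^t$. By (5), the pair $(y_j,S_j)$ determines a point $U_j^*\in\mathcal F$. We claim that, for small $\rho$, it is the only minimizer of $tr(S)$ on the slice $y=y_j$.

For another point of the slice, put $\dot S=S-S_j\neq0$ and $\dot G=G-G_j$. The matrix $\dot G$ is a linear function of $\dot S$, and this function does not depend on $\rho$. Also $G_j=O(\rho)$. Therefore
$$\dot S\succeq G_j\dot G^t+\dot GG_j^t\succeq-c_p\rho\,\|\dot S\|_2I,$$
with $c_p$ independent of $\rho$. Fix $\rho$ small enough for Lemma 9 and such that $c_p\rho<1/(2p)$. The largest eigenvalue of $\dot S$ must then be $\|\dot S\|_2$, and each of the other $2p-1$ eigenvalues exceeds $-\|\dot S\|_2/(2p)$. Hence $tr(\dot S)>0$, as claimed.

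Now minimize $\frac12\|U\|^2+\lambda\,tr(S)$ on the same slice, with $\lambda>0$. Comparison with $U_j^*$ shows that the minimizer has norm at most $\|U_j^*\|$, and that its value of $tr(S)$ tends to $tr(S_j)$ as $\lambda\to\infty$. So the minimizer tends to $U_j^*$. Fix $\lambda$ so large that its block $R$ satisfies $(-1)^jR\succ0$ for every $j$.

Let $v(y)$ be the minimum of this objective on the slice at height $y$. The function $v$ is strictly convex on an interval containing $y_0>\dots>y_J$. For $1\le j\le J-1$, let $-s_j$ be a subgradient of $v$ at the interior point $y_j$. The $s_j$ increase strictly, and the minimizer of $\frac12\|U\|^2+\lambda\,tr(S)+s_jy$ over $\mathcal F$ lies on the slice $y=y_j$.

Define $T_0,T_1$ by $\langle T_0,U\rangle=\lambda\,tr(S)$ and $\langle T_1,U\rangle=y$, and let $\alpha$ index the block $R$. □

We next pass to two terms. The order increases by a factor that depends only on $k$.

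**Lemma 11.** Consider a program (7) with $T_1\succeq0$, and an index set $\alpha$ on which the rows of $T_1$ vanish. Let $\sigma=\pm1$, $\delta>0$ and finitely many numbers $s_j$ be given. There exist

* a diagonal $F$ with $\|F\|_2<1$, of order at most $c_k\ell$, where $c_k$ depends only on $k$;
* symmetric matrices $Q$, $D\succeq0$ and $C_*$;
* a matrix $V$ with $|\alpha|$ linearly independent columns,

such that the solutions of $SDLCP(Q+s_jD,M_F)$ satisfy
$$\big\|V^t(X_j-Y_j)V-C_*+\sigma U(s_j)_{\alpha\alpha}\big\|<\delta\qquad\text{for all }j .$$

**Proof.** *Copies of the variable.* Assume that $\epsilon_1=1$. Let $\mathcal E$ be the set of pairs $\{a,a'\}$ with $\epsilon_a\ne\epsilon_{a'}$. For $U_1,\dots,U_k\in\mathcal S^\ell$, consider
$$C+\sum_aP_a^tU_aP_a\succeq0,\qquad U_a+U_{a'}\succeq0\quad(\{a,a'\}\in\mathcal E). \tag{9}$$
The solutions of (9) with equality for every pair in $\mathcal E$ are exactly the families $U_a=\epsilon_aU$ with $U\in\mathcal F$. Write (9) as $C_e+\sum_aP_{ae}^tU_aP_{ae}\succeq0$ for $e\in\{0\}\cup\mathcal E$.

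Let $\Omega$ be the set of all sign vectors $\omega=(\omega_e)$. Number the pairs $\beta=(a,\omega)$ from $1$ to $b=k|\Omega|$, beginning with a pair that has $a=1$. Define the block row $K_\beta=|\Omega|^{-1/2}[\omega_eP_{ae}]_e$, and put $\widehat C=\bigoplus_eC_e$. For a family of symmetric matrices $U_\beta$, consider
$$\widehat C+\sum_\beta K_\beta^tU_\beta K_\beta . \tag{10}$$
Its diagonal blocks are the left sides of (9), evaluated at the averages $\bar U_a=|\Omega|^{-1}\sum_\omega U_{(a,\omega)}$. If $U_{(a,\omega)}$ does not depend on $\omega$, its other blocks vanish. Let $K$ be the stack of the $K_\beta$. Then $K^tK=\bigoplus_e\sum_aP_{ae}^tP_{ae}\succ0$.

*The transformation.* If $\sigma=-1$, put $d=1$ and $\Theta=u=1$. If $\sigma=1$, put $d=2$, $\Theta=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $u=(1,1)^t/\sqrt2$. We work on $\mathbf R^d\otimes\mathbf R^{b\ell}$. Give an index $i$ in the $\beta$-th block of the first copy of $\mathbf R^{b\ell}$ the level $z_i=\beta$. In the second copy, if there is one, use $z_i=-\beta$.

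For $\theta>0$, put $A=\operatorname{diag}(\cosh\theta z_i)$, $B=\operatorname{diag}(\sinh\theta z_i)$ and $L(X)=AXA+\sigma BXB$. Then
$$L(X)_{il}=\cosh\big(\theta(z_i+\sigma z_l)\big)X_{il}.$$
Call a position *free* if $z_i+\sigma z_l=0$. Its weight is $1$. Every other weight exceeds $1$ and tends to infinity with $\theta$.

For a symmetric $H$ of order $db\ell$, let $U_\beta(H)$ be the $\beta$-th diagonal block of $(u\otimes I)^tH(u\otimes I)$. Define
$$\pi(H)=\bar U_1(H),\qquad\iota(U)=\Theta\otimes\bigoplus_{(a,\omega)}\epsilon_aU,\qquad\widehat K=u\otimes K .$$
The matrix $\iota(U)$ is supported on the free positions, $\pi(\iota(U))=U$, and $\|\iota(U)\|^2=db\|U\|^2$. For every $H$ supported on the free positions,
$$\widehat K^tH\widehat K=\sum_\beta K_\beta^tU_\beta(H)K_\beta,\qquad\|H\|^2\ge d|\Omega|\sum_a\|\bar U_a(H)\|^2 . \tag{11}$$
Equality in the second relation holds only if $H=\Theta\otimes\bigoplus_{(a,\omega)}\bar U_a(H)$.

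*The data.* Since $\widehat K$ has full column rank, there is a symmetric $C'$ with $\widehat K^tC'\widehat K=\widehat C$. By (10), each $C'+\iota(U(s_j))$ is positive semidefinite on the range of $\widehat K$. Let $\Pi$ be the orthogonal projector onto $\ker\widehat K^t$. By Fact 4, we can choose $\lambda(\theta)$ so that
$$C_\theta=C'+\theta^{-2}I+\lambda(\theta)\Pi$$
satisfies $C_\theta+\iota(U(s_j))\succeq0$ for all $j$.

Let $\psi(X)$ be the sum of the traces of the diagonal blocks of $\widehat K^tX\widehat K$ indexed by $\mathcal E$. It is linear, and it is nonnegative when $X\succeq0$. Writing $H=X-C_\theta$, let $\widetilde X_j$ minimize
$$\tfrac12\langle H,L(H)\rangle+db\,\langle T_0+s_jT_1,\pi(H)\rangle+\theta\psi(X) \tag{12}$$
over $X\succeq0$. By Fact 1, it solves $SDLCP(\widetilde Q+s_j\widetilde D,L)$, where $\widetilde Q$ does not depend on $j$ and $\widetilde D=db\,\pi^*(T_1)$. The matrix $\widetilde D$ is a positive multiple of $uu^t\otimes\bigoplus_\beta T_\beta'$, where $T'_{(a,\omega)}$ is $T_1$ for $a=1$ and is zero otherwise. Thus $\widetilde D\succeq0$, and its rows vanish on every copy of $\alpha$.

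*The limit.* Let $v_j$ be the optimal value in (7) at $s_j$. At $X=C_\theta+\iota(U(s_j))$, expression (12) equals $db\,v_j+\psi(I)/\theta$. It follows that, as $\theta\to\infty$, the matrices $\widetilde X_j-C_\theta$ stay bounded, their entries outside the free positions tend to zero, and $\psi(\widetilde X_j)\to0$.

Let $H$ be a limit point of $\widetilde X_j-C_\theta$. Then $\widehat C+\widehat K^tH\widehat K\succeq0$, and its diagonal blocks indexed by $\mathcal E$ vanish. By (9)–(11), we have $\bar U_a(H)=\epsilon_aU$, where $U=\pi(H)\in\mathcal F$. Hence
$$db\,v_j\ \ge\ \tfrac12\|H\|^2+db\langle T_0+s_jT_1,U\rangle\ \ge\ db\big(\tfrac12\|U\|^2+\langle T_0+s_jT_1,U\rangle\big)\ \ge\ db\,v_j .$$
Equality holds throughout, so $U=U(s_j)$ and $H=\iota(U)$. Therefore $\widetilde X_j-C_\theta\to\iota(U(s_j))$.

Let $V_0=u\otimes I_\alpha$, where $I_\alpha$ consists of the columns of the identity that select $\alpha$ in block $1$. Fix $\theta$ so large that $V_0^t(\widetilde X_j-C_\theta)V_0$ is within $\delta$ of $U(s_j)_{\alpha\alpha}$ for every $j$.

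Finally, apply Fact 3 with $P=A^{-1/2}$. This gives $M_F$ with the nonsingular matrix $F=\operatorname{diag}(\tanh\theta z_i)$, data $Q+s_jD$, and solutions $X_j=A^{1/2}\widetilde X_jA^{1/2}$. Put $V=F^{-1}A^{-1/2}V_0$. Since $A$ and $F$ are diagonal, $DV=0$. By (1),
$$V^t(X_j-Y_j)V=-V^tQV-\sigma V_0^t\widetilde X_jV_0 .$$
Take $C_*=-V^tQV-\sigma V_0^tC_\theta V_0$. □

An approximation of this kind does not control the rank of $X_j$. The following bordering converts the oscillation of a compression into exact information about a rank.

**Lemma 12.** Let $F\in\mathcal S^n$ with $\|F\|_2<1$. For finitely many $s_j$, let $Z_j=X_j-Y_j$ come from the solution of $SDLCP(Q+s_jD,M_F)$. Suppose that $V$ has full column rank, $C_*$ is symmetric, and every $V^tZ_jV-C_*$ is nonsingular. Then there are $\widehat Q\in\mathcal S^{2n}$ and an integer $r_0$ such that, for each $j$, the solution of $SDLCP(\widehat Q+s_j(D\oplus0),M_{F\oplus0})$ is nondegenerate and has rank
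$$r_0+i_+(V^tZ_jV-C_*).$$

**Proof.** Choose a symmetric $G$ with $V^tGV=C_*$, and add to it a large positive multiple of the projector onto $\ker V^t$. By Fact 4, each $Z_j-G$ is nonsingular and $i_+(Z_j-G)=i_+(V^tZ_jV-C_*)$. A small perturbation preserves these properties and makes $G$ nonsingular. Put
$$\widehat Q=\begin{bmatrix}Q&-\eta I\\-\eta I&-\eta^2G^{-1}\end{bmatrix}.$$
At $\eta=0$ the solution is $X_j\oplus0$. By continuity and (1), as $\eta\to0$,
$$\widehat X_j-\widehat Y_j=\begin{bmatrix}Z_j+o(1)&\eta I\\\eta I&\eta^2G^{-1}\end{bmatrix}.$$
Only the leading block contains an error term. For $\eta\ne0$, the Schur complement of the trailing block is $Z_j-G+o(1)$. Additivity of inertia and Fact 2 give the result for small $\eta$, with $r_0=i_+(G)$. □

**Theorem 13.** There is an absolute constant $c>0$ with the following property. For either sign $\sigma$ and every sufficiently large $n$, there are a diagonal $F\in\mathcal S^n$ with $\|F\|_2<1$, matrices $Q$ and $D\succ0$ in $\mathcal S^n$, and numbers $s_0<\dots<s_m$ with
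$$m\ge2^{cn^2/\log n},$$
such that

(i) $Q+sD$ is nonsingular, and hence has constant inertia, for $s_0\le s\le s_m$;

(ii) the ranks of the solutions of $SDLCP(Q+s_jD,M_F)$ alternate between two values that differ by at least $cn$.

**Proof.** Apply Lemma 11 to the program of Lemma 10. For small $\delta$, the $r\times r$ matrices $V^t(X_j-Y_j)V-C_*$ are alternately positive and negative definite. Lemma 12 then gives $J-1$ nondegenerate solutions whose ranks alternate between $r_0$ and $r_0+r$. The order of this problem is at most $c_12^h\sqrt h$, where $c_1\ge1$ is absolute.

Take the largest $h$ with $c_12^h\sqrt h\le n$. Then $2^h\sqrt h\ge n/(4c_1)$ and $h\le\log_2n$, so
$$r\ge\frac n{4c_1},\qquad p^2\ge\frac{n^2}{16c_1^2\log_2n}.$$
Enlarge the order to $n$ by a direct summand with $F=0$, $Q=I$ and $D=0$. Then add a small positive multiple of $I$ to $D$. By Fact 2, the ranks do not change.

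Since $D\succ0$, the matrix $Q+sD$ is singular for at most $n$ values of $s$. One of the complementary intervals contains at least $(J-1-n)/(n+1)$ consecutive points $s_j$. Keep these points and renumber them. As $J=2^{p^2-1}$, the result follows. □

**Corollary 14.** The largest value of $\chi$ lies between $2^{\Omega(n^2/\log n)}$ and $2^{O(n^2)}$ in each of the following classes on $\mathcal S^n$:

(i) the sums $L_A+L_B$, with $A,B$ positive diagonal matrices;

(ii) the Stein transformations $X-FXF$, with $F$ diagonal and $\|F\|_2<1$;

(iii) the Lyapunov transformations $CX+XC$, with $C$ a positive diagonal matrix.

**Proof.** The upper bound is Proposition 4. For (i), apply Theorem 13 with $\sigma=1$ and take $A=(I+F)/\sqrt2$ and $B=(I-F)/\sqrt2$. Part (ii) is the case $\sigma=-1$. For (iii), take $C=(I-F)(I+F)^{-1}$. By (2), its Lyapunov transformation is congruent to $X-FXF$. □

Two limitations remain. The proof of Theorem 13 uses doubly exponentially small numbers and ill-conditioned transformations. It does not give the exponent $n^2/\log n$ for data of polynomial length, or for transformations close to the identity, where our lower bound is the $2^{\Omega(n)}$ of Theorem 7. Also, the factor $\log n$ comes from storing the $h$ steps of the shuffle in (8), and we do not know whether it can be removed.
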